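# The Small-Noise Cost of Adaptation in Continuous-Time Linear Quadratic Gaussian Control

Claude

*Autonomous unpublished manuscript*

**Abstract—** A fully observed linear system with $n$ states, $m$ inputs and unknown matrices $(A,B)$ is regulated from a state $x_0\ne0$ under Gaussian noise of amplitude $\varepsilon$. The expected excess cost over the known-parameter optimum, on a fixed time interval, is studied as $\varepsilon\to0$. For $n\ge2$, one self-optimizing control, which uses no prior information on $(A,B)$, has excess cost $O(\varepsilon^{2/(2\nu+1)})$ for every controllable plant that is observable through the cost. Here $\nu$ is a controllability index in which the initial state acts as an additional input. For almost every plant $\nu=\lceil (n-1)/(m+1)\rceil$. If the noise matrix and the state weight are nonzero, no control improves this order except on a null set of plants. For nondegenerate noise and almost every nominal plant, the minimax excess cost over a small ball of plants is determined up to constant factors, jointly in the radius and in $\varepsilon$.

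**Index Terms—** Adaptive control, controllability index, dual control, linear-quadratic-Gaussian, small noise.

## I. INTRODUCTION

The ergodic linear-quadratic-Gaussian (LQG) problem is a basic example in which ignorance of the system costs nothing in the long run. In continuous time this was shown by Duncan, Guo, and Pasik-Duncan [4] under controllability and observability, and by Liu *et al.* [8] under stabilizability and detectability. No condition on the noise matrix is needed in [4], so deterministic systems are covered. For these, however, every stabilizing control has ergodic cost zero. When the noise is small, the cost of interest is that of bringing the initial state to rest. It is therefore natural to ask how much ignorance adds to this cost, and how fast the addition vanishes with the noise.

The finer results obtained since [4] concern other limits. At a fixed noise level, regret of order $\sqrt T$ is optimal in discrete time as the horizon $T$ grows [12]; see [9] for structured models. In continuous time, square-root regret is obtained in [5], and logarithmic regret over repeated episodes in [1]. For a scalar system on a fixed interval, a bounded ratio to the known-parameter cost is achieved in [2] without prior information. In discrete time, the start-up cost can be exponential in the dimension even without noise [3], and the regret can grow exponentially with the controllability index [13]. Small-noise asymptotics are classical for the control of known systems [6] and for estimation [7]. The small-noise order of the cost of adaptation does not seem to have been determined.

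In this paper that order is found. It is a fractional power of $\varepsilon$, and the controllability structure enters the exponent. The heuristic reason is as follows. In a short time $t$, the state moves a distance of order $t^\nu$ in its least accessible direction. The information about the action of $A$ on that direction is then of order $t^{2\nu+1}/\varepsilon^2$. Until this is of order one, the optimal initial input remains unknown and excess cost accrues at a positive rate. It is shown that no probing strategy shortens the order of this delay, and that all subsequent learning can be paid for within the same order.

The short-time scaling is the one behind Seidman's estimates for fast controls [11]. The lower bounds use Le Cam's two-point method [14]. One term of Theorem 3 comes from a perturbation that leaves the closed loop unchanged, an idea of [10] and [12].

Section II describes the control and states the results. Sections III, IV, and V contain the proofs of the three theorems. Some concluding remarks are made in Section VI, and a genericity lemma is verified in the Appendix.

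## II. CONTROLLER DESIGN AND MAIN RESULTS

### A. The Excess Cost

Let

$$dX(t)=AX(t)\,dt+BU(t)\,dt+\varepsilon D\,dW(t),\qquad X(0)=x_0\ne0, \tag{1}$$

where $X(t)\in\mathbb R^n$, $U(t)\in\mathbb R^m$, $W$ is a standard Wiener process, and $0<\varepsilon\le1/2$. Write $\theta=[A\ B]$ and $\varphi=(X^T,U^T)^T$, and let $|\cdot|$ denote the Euclidean or Frobenius norm. The running cost is $X^TQ_1X+U^TQ_2U$, with known weights $Q_1\ge0$ and $Q_2>0$. The assumptions are those of [4].

- **A1)** $(A,B)$ is controllable.
- **A2)** $(A,Q_1^{1/2})$ is observable.

Let $\Theta$ be the larger open set of stabilizable and detectable plants. On $\Theta$ the stabilizing solution $R=R(\theta)$ of

$$A^TR+RA-RBQ_2^{-1}B^TR+Q_1=0 \tag{2}$$

and the gain $L=L(\theta)=-Q_2^{-1}B^TR$ are real analytic. Under A2), $R>0$.

An *adaptive control* is a nonanticipating function of $X$ and of an independent random element. The function may depend on all the data except $\theta$. The closed loop is required to have a solution with locally square integrable input, whose law is unique up to every stopping time and is measurable in $\theta$.

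Fix $T>0$ and define the *excess cost*

$$\mathcal R_\varepsilon(\theta,U)=E_\theta\int_0^T(U-LX)^TQ_2(U-LX)\,dt. \tag{3}$$

When this is finite, Itô's formula gives

$$E_\theta\Big[\int_0^T(X^TQ_1X+U^TQ_2U)\,dt+X(T)^TRX(T)\Big]=x_0^TRx_0+\varepsilon^2T\operatorname{tr}(D^TRD)+\mathcal R_\varepsilon(\theta,U).$$

Thus (3) is the total additional cost when the plant is disclosed at time $T$ rather than at time zero.

### B. The Index

Define

$$\mathcal K_0=\operatorname{span}\{x_0\},\qquad \mathcal K_{l+1}=\mathcal K_l+A\mathcal K_l+\operatorname{Im}B. \tag{4}$$

The space $\mathcal K_l$ is spanned by $x_0,\dots,A^lx_0$ and the columns of $B,\dots,A^{l-1}B$.

*Definition 1:* The *index* $\nu$ of $(A,B,x_0)$ is the least $l$ such that $\mathcal K_l=\mathbb R^n$.

Under A1) the spaces increase strictly until they fill $\mathbb R^n$, so $1\le\nu\le n-1$ when $n\ge2$. Since $\dim\mathcal K_l\le1+l(m+1)$,

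$$\nu\ge\nu_*:=\Big\lceil\frac{n-1}{m+1}\Big\rceil .$$

Equality holds for almost every plant (Lemma 4).

### C. The Adaptive Control

For $1<s\le2$, let $\sigma(s)\in\mathbb R^m$ have components $\sigma_\mu(s)=\mathbf 1\{s>1+\mu/(m+1)\}$, $\mu=1,\dots,m$. A *probe* on the block $(\ell,2\ell]$, with gain $K$ and amplitude $a$, is the control

$$U(t)=KX(t)+a\,\sigma(t/\ell). \tag{5}$$

It makes one step in each input channel. The least squares estimate from this block alone is

$$\hat\theta=\Big(\int_\ell^{2\ell}dX\,\varphi^T\Big)G^{-1},\qquad G=\int_\ell^{2\ell}\varphi\varphi^Tdt, \tag{6}$$

with $\hat\theta=0$ if $G$ is singular.

The *schedule* with starting time $\tau$ and energy $\eta$ consists of probes on the blocks $(\ell_i,2\ell_i]$, $i\ge0$, with gains $K_i$ and amplitudes $a_i$, where

$$\ell_i=2^i\tau,\qquad a_i^2\ell_i=\eta\,(2^{-i/2}+\ell_i^{1/2}). \tag{7}$$

The estimate from block $i$ is denoted $\hat\theta_i$.

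The control $U^*$ has three stages.

1. Set $U=0$ on $[0,\varepsilon^2]$. For $\ell=\varepsilon^2,2\varepsilon^2,4\varepsilon^2,\dots$, apply the probe with $K=0$ and $a=1$. Stop at $\hat\tau=2\ell$ as soon as $\lambda_{\min}(G)\ge\varepsilon^2$ or $2\ell\ge1$.
2. Run the schedule with $\tau=\eta=\hat\tau$ and $K_0=0$. Set $K_{i+1}=L(\hat\theta_i)$ if $\hat\theta_i\in\Theta$ and $|L(\hat\theta_i)|\le\log(i+2)$. Otherwise set $K_{i+1}=0$.
3. At time $1/\varepsilon$, start the diminishingly excited control of [4] from the current state.

This control depends only on $\varepsilon$, $Q_1$, and $Q_2$. In particular, it is not given $\nu$, $T$, a stabilizing gain, or a bound on $\theta$.

### D. The Main Results

**Theorem 1:** Let $n\ge2$, let $D$ be arbitrary, and let $\theta$ satisfy A1) and A2) with index $\nu$. There are $C,\varepsilon_0>0$ such that

$$\mathcal R_\varepsilon(\theta,U^*)\le C\varepsilon^{2/(2\nu+1)},\qquad \varepsilon\le\varepsilon_0. \tag{8}$$

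For fixed $x_0,D,Q_1,Q_2,T$, the constants are uniform on compact sets of such plants with the same index. Moreover, for every $\varepsilon$, the control $U^*$ attains the optimal ergodic cost $\varepsilon^2\operatorname{tr}(D^TRD)$ almost surely.

No lower bound can hold at an individual plant, since a control may guess that plant. The next theorem shows that guessing helps only on a null set.

**Theorem 2:** Let $n\ge2$, and let $(U^\varepsilon)$ be any family of adaptive controls.

1) Let $\theta=[A\ B]$ and $\theta'=[A'\ B]$ satisfy A1) and A2), and let $\theta$ have index $\nu$. Suppose that $A'=A$ on $\mathcal K_{\nu-1}$, that $\operatorname{Im}(A'-A)\subset\operatorname{Im}D$, and that $L(\theta')x_0\ne L(\theta)x_0$. Then $\theta'$ also has index $\nu$, and
$$\liminf_{\varepsilon\to0}\ \varepsilon^{-2/(2\nu+1)}\max\{\mathcal R_\varepsilon(\theta,U^\varepsilon),\mathcal R_\varepsilon(\theta',U^\varepsilon)\}>0 .$$

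2) If $D\ne0$ and $Q_1\ne0$, then along any given sequence $\varepsilon\to0$,
$$\limsup\ \varepsilon^{-2/(2\nu_*+1)}\,\mathcal R_\varepsilon(\theta,U^\varepsilon)>0\quad\text{for Lebesgue almost every }\theta .$$

*Remark 1:* These theorems determine the order of the Bayesian dual control problem. Let $n\ge2$ and $D\ne0$. Let the prior $\pi$ have a density supported in a compact set of plants that satisfy A1), A2), and $\nu=\nu_*$. Then

$$\inf_U\int\mathcal R_\varepsilon(\theta,U)\,\pi(d\theta)\asymp\varepsilon^{2/(2\nu_*+1)}\qquad(\varepsilon\to0),$$

where $\asymp$ means that the ratio lies between two positive constants. The upper bound is (8). If the lower bound failed, the normalized excess cost would tend to zero $\pi$-almost everywhere along a subsequence, contrary to Theorem 2.

The last theorem gives the value of prior information. For a nominal plant $\theta_0$, let

$$V(\delta,\varepsilon)=\inf_U\ \sup_{|\theta-\theta_0|\le\delta}\mathcal R_\varepsilon(\theta,U).$$

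With $k_j=\lceil(n-j)/m\rceil$, define

$$\tau(\delta,\varepsilon)=\min_{1\le j\le n}\ \max\Big\{\Big(\frac\varepsilon\delta\Big)^{2/(2j-1)},\ \Big(\frac\varepsilon{\delta^2}\Big)^{2/(2k_j+1)}\Big\}. \tag{9}$$

**Theorem 3:** Let $n\ge1$, $DD^T>0$, and $Q_1\ne0$. For almost every $\theta_0$ there is a $\delta_0\in(0,1]$ such that, uniformly in $0<\delta\le\delta_0$ and $0<\varepsilon\le1/2$,

$$V(\delta,\varepsilon)\asymp\begin{cases}\delta^2,&\delta^2\le\varepsilon,\\ \varepsilon+\delta^2\tau(\delta,\varepsilon),&\delta^2\ge\varepsilon.\end{cases}$$

*Remark 2:* In (9), $j$ directions are explored by the nominal motion from $x_0$, and the other $n-j$ by probing. For $n=3$ and $m=1$ there are four regimes.

| Radius | Order of $V$ |
|---|---|
| $\delta\le\varepsilon^{1/2}$ | $\delta^2$ |
| $\varepsilon^{1/2}\le\delta\le\varepsilon^{3/8}$ | $\varepsilon$ |
| $\varepsilon^{3/8}\le\delta\le\varepsilon^{2/7}$ | $\delta^{8/5}\varepsilon^{2/5}$ |
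| $\varepsilon^{2/7}\le\delta\le\delta_0$ | $(\delta\varepsilon)^{2/3}$ |

## III. PROOF OF THEOREM 1

For upper bounds it may be assumed that $T\ge1$. The schedule is analyzed in a form that also serves for Theorem 3.

Fix a gain $K^\circ$ and deterministic numbers $0<\delta\le1$, $\varepsilon^2\le\tau\le2$, and $\delta^2\tau\le\eta\le2$. On $[0,\tau]$ let $U-K^\circ X$ be deterministic, with norm at most $\sqrt m\,\delta$. Afterwards use (7), with gains $K_i$ that are determined at time $\ell_i$ and satisfy

$$|K_i-K^\circ|\le\delta g_i,$$

where $g_i\ge1$ is deterministic and nondecreasing. Only blocks with $\ell_i<T$ are considered. In this section let

$$F=A+BK^\circ,\qquad v=U-K^\circ X,\qquad \omega=\sup_{t\le2T}|W(t)|,\qquad \Omega_0=\{\varepsilon\omega\le1\}.$$

The positive constants $c,C$ may change from line to line. They do not depend on $\varepsilon,\delta,\tau,\eta$, or $i$. The symbol $\kappa_i$, or $\kappa$ within one block, denotes a quantity of the form $e^{Cg_i}$.

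By (7), the numbers $a_i\ell_i$ are bounded and increase by a factor of at least $2^{1/4}$ at each step. Together with Gronwall's inequality, this gives

$$\sum_ia_i^2\ell_i\le C\eta,\qquad \sum_{l\le i}a_l\ell_l\le Ca_i\ell_i,\qquad \sup_{t\le2\ell_i}|X(t)|\le\kappa_i(1+\varepsilon\omega). \tag{10}$$

Consider one block $(\ell,2\ell]$ with gain $K$ and amplitude $a$, and let $\|\cdot\|$ be the $L^2$ norm on it. Let $X^0,v^0,\varphi^0$ be the processes obtained by switching off the noise at time $\ell$. For $q\in\mathbb R^n$ and $r\in\mathbb R^m$ put

$$y=q^TX^0+r^Tv^0,\qquad \alpha=\sum_{l=0}^{n-1}\ell^l|q^TF^lx_0|,\qquad \beta=|r|+\sum_{l=1}^{n}\ell^l|q^TF^{l-1}B|.$$

On a fixed interval, consider the solutions of a homogeneous linear differential equation with constant coefficients, fixed order, and bounded characteristic roots. The norm of the initial data, the supremum norm of a fixed number of derivatives, and the $L^2$ norm on a fixed subinterval are equivalent. By compactness, the equivalence is uniform in the coefficients. Rescaling time by $\ell$ and using the Cayley–Hamilton theorem therefore gives

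$$\sup_{s\le2\ell}|q^Te^{Fs}x_0|\le C\alpha,\qquad \ell\sup_{s\le2\ell}|q^Te^{Fs}B|\le C\beta,\qquad \alpha\le C\ell^{-1/2}\|q^Te^{F\cdot}x_0\|. \tag{11}$$

The first lemma shows that the excitation supplied by the steps cannot be cancelled by the feedback or by the state at the start of the block.

**Lemma 1:** $a\beta\le\kappa\ell^{-1/2}\|y\|$.

*Proof:* Let $\tilde K=K-K^\circ$, $\tilde F=F+B\tilde K$, and $\tilde q=q+\tilde K^Tr$. Then $y=\tilde q^TX^0+ar^T\sigma(t/\ell)$. Between consecutive steps, $y$ solves the equation with characteristic polynomial $s\det(sI-\tilde F)$, whose roots are $O(g_i)$. Applying the preceding equivalence of norms on subintervals of length $\ell/((m+1)g_i)$ gives

$$\ell^l|y^{(l)}|\le\kappa\ell^{-1/2}\|y\|,\qquad 0\le l\le n,$$

on both sides of every step.

At the step in channel $\mu$, the function $y$ jumps by $ar_\mu$. For $l\ge1$, the derivative $y^{(l)}$ jumps by $a\tilde q^T\tilde F^{l-1}b_\mu$, where $b_\mu$ is column $\mu$ of $B$. Hence

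$$a\Big(|r|+\sum_{l=1}^n\ell^l|\tilde q^T\tilde F^{l-1}B|\Big)\le\kappa\ell^{-1/2}\|y\|.$$

Finally, $q^T=\tilde q^T-r^T\tilde K$ and

$$F^{l-1}=\tilde F^{l-1}-\sum_{p=0}^{l-2}\tilde F^pB\tilde KF^{l-2-p}.$$

Since $\ell\le T$, these identities bound $\beta$ by $\kappa$ times the expression in parentheses. ∎

Suppose now that for some integers $1\le j\le n$ and $0\le k\le n$,

$$\sum_{0\le l<j}|q^TF^lx_0|+\sum_{0\le l<k}|q^TF^lB|\ge c|q|\qquad\text{for all }q. \tag{12}$$

**Lemma 2:** If (12) holds, then

$$E\big[\mathbf 1_{\Omega_0}\min\{1,|\hat\theta_i-\theta|^2\}\big]\le\kappa_i\rho_i^2,\qquad \rho_i^2:=\varepsilon^2\Big[\frac{1+\delta^2/a_i^2}{\ell_i^{2j-1}}+\frac1{a_i^2\ell_i^{2k+1}}\Big].$$

*Proof:* Drop the index $i$. It may be assumed that $\rho\le1$. On $\Omega_0$, (10) gives

$$|v^0|\le\kappa(\delta+a)\ \text{ on }(\ell,2\ell],\qquad \int_0^{2\ell}|v^0|\,dt\le\kappa(\delta+a)\ell .$$

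Also

$$X^0(t)=e^{Ft}x_0+\int_0^te^{F(t-s)}Bv^0(s)\,ds+N(t),$$

where $N$ is the response to the noise before time $\ell$. Integration by parts gives $|N|\le C\varepsilon\omega$. By (11), on the block,

$$|q^Te^{Ft}x_0|\le|y(t)|+\kappa(\delta+a)\beta+C\varepsilon\omega|q|.$$

Lemma 1 and the last inequality in (11) now give

$$\alpha\le\kappa(1+\delta/a)\ell^{-1/2}\|y\|+C\varepsilon\omega|q|.$$

By (12), $|q|+|r|\le C(\ell^{1-j}\alpha+\ell^{-k}\beta)$. Therefore

$$|q|+|r|\le\kappa\Big[\frac{1+\delta/a}{\ell^{j-1/2}}+\frac1{a\ell^{k+1/2}}\Big]\|y\|+C\varepsilon\ell^{1-j}\omega|q|. \tag{13}$$

The right-hand side is at most $\kappa\rho(\|y\|/\varepsilon+\omega|q|)$.

The difference $\xi=\varphi-\varphi^0$ is adapted and satisfies $|\xi|\le\kappa\varepsilon\omega$. The change of variables from $(X,U)$ to $(X,v)$ and its inverse are bounded. Thus there is a $\kappa'$ of the form $e^{Cg_i}$ such that, on $\Omega_1=\Omega_0\cap\{\kappa'\rho\omega\le1\}$, every $h\in\mathbb R^{n+m}$ satisfies

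$$\|h^T\varphi^0\|\ge\frac{\varepsilon|h|}{\kappa\rho},\qquad \|h^T\xi\|\le\tfrac12\|h^T\varphi^0\|.$$

With $G^0=\int_\ell^{2\ell}\varphi^0\varphi^{0T}dt$, it follows that on $\Omega_1$

$$G\ge\tfrac14G^0\ge\frac{\varepsilon^2}{\kappa\rho^2}I.$$

Since $\hat\theta-\theta=\varepsilon D(\int_\ell^{2\ell} dW\varphi^T)G^{-1}$ there,

$$|\hat\theta-\theta|\le\kappa\rho\,\Big|\int_\ell^{2\ell}dW\,\varphi^{0T}(G^0)^{-1/2}\Big|+\frac{\kappa\rho^2}{\varepsilon}\Big|\int_\ell^{2\ell}dW\,\xi^T\Big| .$$

The function $\varphi^0$ is determined at time $\ell$. Hence, on $\{G^0>0\}$, the first integral is conditionally a standard Gaussian matrix. The second integral has second moment at most $\kappa\varepsilon^2$. Thus $E[\mathbf 1_{\Omega_1}|\hat\theta-\theta|^2]\le\kappa\rho^2$. Chebyshev's inequality gives $P(\Omega_0\setminus\Omega_1)\le\kappa\rho^2$, which completes the proof. ∎

These errors are now summed. Suppose that

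$$\varepsilon^2\le C\delta^2\tau^{2j-1},\qquad \varepsilon^2\le C\delta^4\tau^{2k+1}. \tag{14}$$

By (7), $a_i^2\ge\delta^22^{-3i/2}$. Substitution gives

$$\ell_i\rho_i^2\le C\delta^2\tau\,2^{-i/2}\qquad\text{if }j\ge2\text{ and }k\ge1. \tag{15}$$

For a term with $j=1$ or $k=0$, use $a_i^{-2}\le\ell_i^{1/2}/\eta$ instead. In all cases,

$$\ell_i\rho_i^2\le C\big(\delta^2\tau\,2^{-i/2}+\varepsilon^2+\varepsilon^2\ell_i^{1/2}/\eta\big). \tag{16}$$

In both applications $|K^\circ-L|\le C\delta$ and $g_i\le C+\log(i+1)$, so that $\kappa_i\le(i+2)^C$. There are at most $C\log(1/\varepsilon)$ blocks. By (10),

$$\Big[E\Big(\int_0^T|U-LX|^2dt\Big)^2\Big]^{1/2}\le C(1+\log(1/\varepsilon))^C. \tag{17}$$

Since $P(\Omega_0^c)\le Ce^{-c/\varepsilon^2}$, the event $\Omega_0^c$ contributes at most $C\varepsilon$ to (3). On $\Omega_0$ the interval $[0,\tau]$ contributes at most $C\delta^2\tau\le C\eta$. By (5) and (10), therefore,

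$$\mathcal R_\varepsilon\le C(\varepsilon+\eta)+\sum_{\ell_i<T}\kappa_i\ell_i\,E\big[\mathbf 1_{\Omega_0}|K_i-L|^2\big]. \tag{18}$$

*Proof of Theorem 1:* Take $K^\circ=0$, $\delta=1$, $g_i=1+\log(i+1)$, $j=\nu+1$, and $k=\nu$. Then (12) holds by the definition of $\nu$. Put $\tau_*=\varepsilon^{2/(2\nu+1)}$, and let $\varepsilon$ be small, with $1/\varepsilon>2T$.

It is first shown that Stage 1 finds the correct time scale. Let $\bar G$ be the matrix (6) for a block of Stage 1 when there is no noise at any time. The derivation of (13) applies with $\delta=a=1$ and $\omega=0$, and gives the lower bound in

$$c\ell^{\nu+1/2}\le\lambda_{\min}(\bar G)^{1/2}\le C\ell^{\nu+1/2}.$$

For the upper bound take $r=0$ and a unit vector $q\perp\mathcal K_{\nu-1}$. Then $\alpha+\beta\le C\ell^\nu$, and (11) applies.

The noise changes $\lambda_{\min}^{1/2}$ by at most $C\varepsilon\omega\sqrt\ell$. Hence there are constants $c_1,C_1>0$ such that $c_1\tau_*\le\hat\tau\le C_1\tau_*$ whenever $\omega\le c\tau_*^{-1/2}$. The exceptional event has probability at most $Ce^{-c/\tau_*}$. The pathwise bounds behind (17) hold for every value of $\hat\tau$, so this event contributes $O(\tau_*)$ to (3).

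The interval $[c_1\tau_*,C_1\tau_*]$ contains a bounded number of possible values $\tau$ of $\hat\tau$. On $\{\hat\tau=\tau\}$, the control $U^*$ coincides with the control that ends Stage 1 at the deterministic time $\tau$. It suffices to bound the excess cost of each of these controls, and they satisfy (14).

The map $L$ is Lipschitz near $\theta$. There is thus a constant $i_0$, determined by $|L|$, such that

$$|K_{i+1}-L|\le\kappa_i\min\{1,|\hat\theta_i-\theta|\},\qquad i\ge i_0.$$

The terms $i\le i_0$ of (18) total $O(\tau)$. Lemma 2 and (15) bound the others, so

$$\mathcal R_\varepsilon\le C(\varepsilon+\tau)+C\tau\sum_{i\ge0}(i+2)^C2^{-i/2}\le C\tau_*.$$

All constants, including the one in (12), are uniform on the stated compact sets. This proves (8).

By [4, Th. 3], the control of Stage 3 attains the optimal ergodic cost almost surely under A1) and A2), for any initial state and any noise matrix. The cost accumulated before time $1/\varepsilon$ is finite almost surely and does not affect the time average. ∎

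## IV. PROOF OF THEOREM 2

In this section $F=A+BL(\theta)$. The next lemma rests on the fact that a control with small excess cost stays near the optimal trajectory, which limits the information it can collect.

**Lemma 3:** Fix a compact subset of $\Theta$ and $M\ge1$. There are $c>0$ and $0<t_0\le\min\{1,T\}$ with the following property. Let $\theta$ and $\theta'=\theta+[\Delta_A\ \Delta_B]$ belong to the compact set, with gains $L$ and $L'$. Suppose that

$$\operatorname{Im}[\Delta_A\ \Delta_B]\subset\operatorname{Im}D,\qquad \gamma:=|(L'-L)x_0|>0,\qquad |L'-L|\le M\gamma .$$

Put $\Delta_F=\Delta_A+\Delta_BL$. If $0<t\le t_0$ and

$$\int_0^t|\Delta_Fe^{Fs}x_0|^2ds+\gamma^2t^2\int_0^t|\Delta_Fe^{Fs}B|^2ds+\gamma^2t|\Delta_B|^2\le M\varepsilon^2, \tag{19}$$

then every adaptive control satisfies $\max\{\mathcal R_\varepsilon(\theta,U),\mathcal R_\varepsilon(\theta',U)\}\ge c\gamma^2t$.

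*Proof:* Let $v=U-LX$. It may be assumed that $E_\theta\int_0^t|v|^2ds\le\gamma^2t/64$, since otherwise the conclusion holds. Under $P_\theta$,

$$X(s)=e^{Fs}x_0+\int_0^se^{F(s-u)}Bv(u)\,du+\varepsilon\int_0^se^{F(s-u)}D\,dW(u). \tag{20}$$

The two drifts differ by $\Delta_FX+\Delta_Bv$, which lies in $\operatorname{Im}D$. Let $H$ be the relative entropy of $P_\theta$ with respect to $P_{\theta'}$, for the randomization and the path up to time $t$. Girsanov's theorem with localization gives

$$H\le\frac1{2\varepsilon^2}E_\theta\int_0^t|D^+(\Delta_FX+\Delta_Bv)|^2ds,$$

where $D^+$ is the pseudoinverse. Insert (20) and apply the Cauchy–Schwarz inequality to its middle term. Then (19) gives $H\le C$.

Consider the event

$$\mathcal E=\Big\{\int_0^t|v|^2ds\le\frac{\gamma^2t}{16},\quad \sup_{s\le t}|X(s)-x_0|\le\frac1{2M}\Big\}.$$

The first condition has $P_\theta$-probability at least $3/4$. When it holds, (20) gives

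$$\sup_{s\le t}|X(s)-x_0|\le C\big(t+\sup_{s\le t}|W(s)|\big).$$

Thus $P_\theta(\mathcal E)\ge1/2$ if $t_0$ is small. The inequality

$$H\ge P_\theta(\mathcal E)\log\frac1{P_{\theta'}(\mathcal E)}-\log2$$

then gives $P_{\theta'}(\mathcal E)\ge c$.

On $\mathcal E$, $|(L'-L)X(s)|\ge\gamma/2$ for all $s\le t$. By the triangle inequality in $L^2$, it follows that $\int_0^t|U-L'X|^2ds\ge\gamma^2t/16$ on $\mathcal E$. Taking the expectation under $P_{\theta'}$ completes the proof. ∎

The sensitivity of the initial input is needed next. Differentiating (2) in the direction $[\Delta_A\ \Delta_B]$ gives

$$\dot R=\int_0^\infty e^{F^Ts}(\Delta_F^TR+R\Delta_F)e^{Fs}ds,\qquad \dot L=-Q_2^{-1}(\Delta_B^TR+B^T\dot R). \tag{21}$$

Let $b_1$ be the first column of $B$, and define

$$S=\int_0^\infty e^{Fs}(b_1x_0^T+x_0b_1^T)e^{F^Ts}ds.$$

For $\Delta_A=zq^T$ and $\Delta_B=0$, the first component of $-Q_2\dot Lx_0$ is

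$$b_1^T\dot Rx_0=z^TRSq. \tag{22}$$

**Lemma 4:** Let $Q_1\ne0$. Almost every $\theta$ satisfies A1), A2), and the following.

1) $\nu=\nu_*$.
2) For each $1\le j\le n$, the vectors $F^lx_0$, $0\le l<j$, and the columns of $F^lB$, $0\le l<k_j$, span $\mathbb R^n$.
3) $S$ is nonsingular.
4) If $n\ge2$ and $z\ne0$ is fixed in advance, then $\dim\mathcal K_{\nu-1}=1+(\nu-1)(m+1)$, and $z^TRSq\ne0$ for some $q\perp\mathcal K_{\nu-1}$.

This lemma is proved in the Appendix.

*Proof of Theorem 2:* 1) By (4), the two plants have the same spaces $\mathcal K_0,\dots,\mathcal K_\nu$, and hence the same index. Also $F^lx_0\in\mathcal K_l$ and $\operatorname{Im}F^{l-1}B\subset\mathcal K_l$. Since $\Delta_B=0$ and $\Delta_F=A'-A$ vanishes on $\mathcal K_{\nu-1}$,

$$\Delta_Fe^{Fs}x_0=O(s^\nu),\qquad \Delta_Fe^{Fs}B=O(s^{\nu-1}).$$

The left-hand side of (19) is therefore $O(t^{2\nu+1})$. Apply Lemma 3 with $t=\varepsilon^{2/(2\nu+1)}$ and a sufficiently large fixed $M$.

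2) Let $\mathcal N$ be the measurable set of plants on which the normalized excess cost tends to zero along the given sequence. Take a nonzero $z\in\operatorname{Im}D$, and take $\theta$ and $q$ as in Lemma 4.

Near $\theta$ the index is constant and $\mathcal K_{\nu-1}$ varies smoothly. Let $q(\theta')$ be the orthogonal projection of $q$ onto $\mathcal K_{\nu-1}(\theta')^\perp$, and consider the smooth nonvanishing vector field

$$Z(\theta')=[\,z\,q(\theta')^T\ \ 0\,].$$

The space $\mathcal K_{\nu-1}$ is constant along each line $\theta'+hZ(\theta')$, so these lines are the integral curves of $Z$.

By (22), the first component of $Q_2Lx_0$ is strictly monotone along each integral curve in a small flow box around $\theta$. By part 1), each such curve meets $\mathcal N$ at most once. Fubini's theorem shows that $\mathcal N$ is null in the box. Countably many such boxes cover almost all plants. ∎

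## V. PROOF OF THEOREM 3

Let $\theta_0$ satisfy A1), A2), and parts 2) and 3) of Lemma 4. Put $K^\circ=L(\theta_0)$. Choose $\delta_0$ so small that on the closed ball of radius $\delta_0$ the following hold: A1) and A2) are satisfied, $L$ is Lipschitz, and (12) holds uniformly with $F=A+BK^\circ$ for every pair $(j,k_j)$.

*Upper bound:* The control $U=K^\circ X$ has excess cost at most $C\delta^2$. This settles the case $\delta^2\le\varepsilon$.

Otherwise let $\tau=\tau(\delta,\varepsilon)$, so that $\varepsilon^2\le\tau\le1$. Use $U=K^\circ X$ on $[0,\tau]$, followed by the schedule with $\eta=\varepsilon+\delta^2\tau$ and $K_0=K^\circ$. Let $K_{i+1}$ be the optimal gain for the projection of $\hat\theta_i$ onto the ball of radius $\delta$ about $\theta_0$. Then $g_i$ and $\kappa_i$ can be taken constant, and

$$|K_{i+1}-L|\le C\min\{1,|\hat\theta_i-\theta|\}.$$

If $j$ attains the minimum in (9) and $k=k_j$, then (14) holds. Lemma 2, (16), and (18) give

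$$\mathcal R_\varepsilon\le C\big(\eta+\varepsilon^2\log(1/\varepsilon)+\varepsilon^2/\eta\big)\le C(\varepsilon+\delta^2\tau).$$

*Lower bound:* Lemma 3 is applied twice with $\theta=\theta_0$. The matrices $F,R,L,S$ now refer to $\theta_0$, and $\delta_0$ is decreased if necessary.

First let $\Delta_B$ have first column $hRx_0$ and all other columns zero, and let $\Delta_A=-\Delta_BL$. Then $\Delta_F=0$. By (21), $\gamma\asymp h$ and $|L'-L|\le Ch$ for small $h$. Take $h=c\min\{\delta,\sqrt\varepsilon\}$ and $t=t_0$. The left-hand side of (19) is $O(h^4)=O(\varepsilon^2)$, so

$$V(\delta,\varepsilon)\ge c\min\{\delta^2,\varepsilon\}. \tag{23}$$

It remains to show that $V\ge c\delta^2\tau$ when $\delta^2\ge\varepsilon$. Put $t=\min\{\tau,t_0\}$, so that $t\asymp\tau$. If $\delta^4t\le\varepsilon^2$, then $\delta^2t\le\varepsilon$ and (23) suffices. Suppose then that $\delta^4t>\varepsilon^2$, and let

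$$j=\#\{0\le l<n:\ \delta^2t^{2l+1}>\varepsilon^2\},\qquad k=\#\{1\le l\le n:\ \delta^4t^{2l+1}>\varepsilon^2\}.$$

Here $j\ge1$. If $j+mk\ge n$, then $k_j\le k$, so both entries of the $j$th maximum in (9) are smaller than $t$. This contradicts $t\le\tau$. Hence $j+mk<n$, and there is a unit vector $q$ orthogonal to $F^lx_0$ for $l<j$ and to the columns of $F^lB$ for $l<k$.

Take $\Delta_B=0$ and $\Delta_A=\delta zq^T$, where $z=RSq/|RSq|$. Since $RS$ is nonsingular, (22) gives $\gamma\asymp\delta$ and $|L'-L|\le C\delta$, uniformly in $q$. By (11), the left-hand side of (19) is at most

$$C\sum_{l=0}^{n-1}\delta^2t^{2l+1}|q^TF^lx_0|^2+C\sum_{l=1}^n\delta^4t^{2l+1}|q^TF^{l-1}B|^2 .$$

By the choice of $q$, every term is either zero or $O(\varepsilon^2)$. Lemma 3 gives $V\ge c\delta^2t$. ∎

## VI. CONCLUDING REMARKS

For $n\ge2$, the control $U^*$ retains the ergodic optimality of [4] under the same assumptions. When $D\ne0$, it also has the smallest possible order of excess cost for almost every plant. This order is $\varepsilon^{2/3}$ for $2\le n\le m+2$, and the exponent is close to $(m+1)/n$ when there are many states per input. Dividing (1) by $\varepsilon$ gives an equivalent statement at a fixed noise level. For a large initial state $x$ in a fixed direction, the optimal cost is asymptotic to $x^TRx$, and adaptation adds a term of order $|x|^{4\nu/(2\nu+1)}$.

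Several questions remain. The constants are not identified, and they depend on the horizon. The exponent in (8) is not shown to be sharp at an exceptional plant for which no second plant as in part 1) of Theorem 2 exists. Finally, the control uses exact observations of the state on very short intervals, and the corresponding order under noisy partial observations is not determined here.

## APPENDIX

*Proof of Lemma 4:* Since $Q_1\ne0$, A1) and A2) hold almost everywhere. The set $\Theta$ is connected. Indeed, it is preserved by $A\mapsto A-\lambda I$ for $\lambda\ge0$, and these shifts lead into the convex subset $\{A+A^T<0\}$. Each assertion is the nonvanishing of finitely many real analytic functions on $\Theta$, so one example for each function suffices.

Suppose that $1\le j\le n$ and $j+mk\ge n$. Extend $x_0$ to a basis. Divide the basis into a chain of length $j$ starting at $x_0$ and $m$ chains of length at most $k$. Let $A$ shift each chain. Let the columns of $B$ be the first vectors of the last $m$ chains, with a zero column for an empty chain. Then the vectors $A^lx_0$, $l<j$, and the columns of $A^lB$, $l<k$, span $\mathbb R^n$. The choice $j=\nu_*+1$, $k=\nu_*$ proves 1).

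This span is unchanged when $A$ is shifted by a multiple of $I$, so $A$ may be taken stable. Replacing $B$ by $hB$ and letting $h\to0$ gives $F\to A$. This proves 2).

For 3), take $A$ stable with cyclic vector $x_0$, and $B=[x_0\ 0\ \cdots\ 0]$. Feedback preserves controllability, so $(F,x_0)$ is controllable. Then $S$ is twice its controllability Gramian and is positive definite.

For 4), let $Y$ be the matrix whose columns are the $1+(\nu_*-1)(m+1)<n$ generators of $\mathcal K_{\nu_*-1}$. A chain construction as above shows that $Y$ has full column rank almost everywhere. Where it does, the polynomial matrix

$$P=\det(Y^TY)\,I-Y\operatorname{adj}(Y^TY)\,Y^T$$

is a nonzero multiple of the orthogonal projection onto $\mathcal K_{\nu_*-1}^\perp$. It suffices to show that $z^TRSP$ is not identically zero on $\Theta$.

Consider the nonempty open set of plants for which $A$ has distinct real eigenvalues $\lambda_i$, none of which is the mean of two others. Write $A=\sum_i\lambda_ir_iw_i^T$, where $(r_i)$ and $(w_i)$ are dual bases. Choose a plant in this set such that $Y$ has full column rank and all the numbers

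$$w_i^Tz,\qquad w_i^Tb_1,\qquad w_i^Tx_0,\qquad r_i^TQ_1r_i$$

are nonzero. These conditions hold on an open dense subset. Fix a nonzero $q\perp\mathcal K_{\nu_*-1}$.

For $h\ne0$, the plants $[A-\lambda I\ \ hB]$ all have the same spaces $\mathcal K_l$. For large $\lambda$, as $h\to0$, the quantity $z^TRSq/h$ tends to

$$\sum_{i,j,k}\frac{(w_i^Tz)(r_i^TQ_1r_j)\big[(w_j^Tb_1)(w_k^Tx_0)+(w_j^Tx_0)(w_k^Tb_1)\big](r_k^Tq)}{(2\lambda-\lambda_i-\lambda_j)(2\lambda-\lambda_j-\lambda_k)}.$$

Choose $p$ with $r_p^Tq\ne0$. Only the term $i=j=k=p$ can have a double pole at $\lambda=\lambda_p$, and its numerator is nonzero. This rational function of $\lambda$ is therefore not identically zero. Hence $z^TRSq\ne0$ for some large $\lambda$ and small $h\ne0$. ∎
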